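# Decentralized Parameter-Free Online Learning with Displaced Subgradient Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how comparator-adaptive network regret depends on the point at which an agent evaluates its subgradient. For a single learner, nothing is gained in the worst case by querying away from the prediction. We show that a network behaves differently. Suppose that agents communicate once per round on a graph of diameter $D$, and that each takes one subgradient within relative distance $\delta\le1$ of its prediction. Let $\Lambda$ be the usual logarithm in parameter-free bounds. Over graphs of diameter $D$, the minimax regret per unit of comparator norm is, up to absolute constants,

$$\min\Big\{T,\ \sqrt{DT\Lambda},\ \sqrt{T\Lambda}+\sqrt{DT\log\Lambda}+D\Lambda/\delta\Big\}.$$

Thus the diameter multiplies $\Lambda$ when agents query their predictions, but only $\log\Lambda$ after a small displacement. The upper bound comes from OUTBET (OUTward-query BETting), which sends one compressed payload and one scalar per round. Without knowing the horizon or the comparator, OUTBET attains the optimal single-agent leading constant for every graph and mean-square compressor.

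## I. Introduction

Agents in a sensor or edge network must often act on a data stream before its length or scale is known. Parameter-free online convex optimization (OCO) is designed for this situation. With $1$-Lipschitz losses, a single learner can keep its regret at the origin below a chosen constant $\varepsilon$. At the same time, its regret against any comparator $u$ is of order $\|u\|\sqrt{T\Lambda}$, where $\Lambda\approx\log(\|u\|\sqrt T/\varepsilon)$ [3]–[6].

Two costs meet when such a learner is decentralized. The first is the logarithm $\Lambda$, which is the price of comparator adaptivity. The second is the time $D$ that information needs to cross the graph. Existing bounds with one exchange per round contain the product $D\Lambda$ [8]. The DECO and DECO-EF algorithms of Ortega and Jafarkhani [1], [2] avoid this product by performing $\lceil ct\rceil$ exchanges in Round $t$, and their bound at the origin grows like $\sqrt{NT}$ for $N$ agents.

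This paper studies whether it matters where the subgradient is taken. At Round $t$, Agent $n$ predicts $x_{n,t}$ in a real Hilbert space $\mathcal H\ne\{0\}$ and faces a local convex loss $\ell_{n,t}$. As in [1], performance is measured by the *network regret*

$$R_T^{\rm net}(u)=\sum_{t=1}^T\Big(\frac1N\sum_{n=1}^N\bar\ell_t(x_{n,t})-\bar\ell_t(u)\Big),\qquad \bar\ell_t=\frac1N\sum_{n=1}^N\ell_{n,t}.\tag{1}$$

All the methods above evaluate a subgradient at $x_{n,t}$. For one learner this convention is harmless, because linear losses are the worst case. In (1), however, each local loss is also evaluated at the other agents' predictions, where its owner has not examined it.

We propose OUTBET, in which the predictions lie on a common ray and the subgradient is taken slightly beyond the farthest of them. Our contributions are as follows.

- We determine the minimax comparator-adaptive network regret, up to absolute constants, for every query displacement $\delta\in[0,1]$. The lower bound holds in one dimension and allows messages of unlimited size.
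- We prove that OUTBET has regret at most $\varepsilon$ at the origin and expected regret at most $(1+o(1))\|u\|\sqrt{T\log T}$ at every fixed $u\ne0$. The constant $1$ is optimal even for a single agent.
- We show that querying at the prediction forces a leading constant of order $\sqrt D$ on rings.

We know of no earlier result in which the query location changes the minimax network regret.

Section II discusses earlier work and Section III gives the model. Section IV describes the algorithm and Section V states the guarantees. Section VI outlines the proofs, which are completed in the appendices. Section VII concludes.

## II. Related Work

*Parameter-free learning.* The necessity of $\Lambda$ is due to Streeter and McMahan [3], whose random-sign argument we reuse. Matching algorithms appear in [4], [5], and the optimal leading constant in [6]. We use the magnitude–direction reduction of [7]. Our potential mixes exponentials over learning rates, as in [8], [15], with a prior of the type introduced by Robbins [16]. Regularizers centered at past iterates are surveyed in [17].

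*Decentralized and delayed online learning.* For bounded domains, nearly optimal graph dependence was obtained in [11], and a lower bound for the agent-averaged regret (1) in [10]. Comparator-adaptive bounds under delay appear in [8], [9], where the delay multiplies the logarithm. Our upper bound for $\delta=0$ is a routine bound of this type, based on interleaving [18]. If each agent is charged only its own loss, the graph is known to be irrelevant [2], [19]. That criterion does not penalize disagreement, whereas (1) does.

*Compressed communication.* Yang et al. [12] obtain nearly optimal tuned regret on bounded domains with a prescribed gossip matrix. We borrow repeated compression [13] and error feedback [14]. The closest predecessor of this work is DECO-EF [1], from which we take the regret criterion and the compressor class. Unlike [1], [12], we communicate on a spanning tree, relay payloads, and send one additional scalar. Table I summarizes the comparison.

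**Table I.** Comparator-adaptive bounds. The last column is the coefficient of $\|u\|\sqrt{T\log T}$ for fixed $u\neq0$ as $T\to\infty$.

| Method | Exchanges in Round $t$ | Query | Bound at $0$ | Coefficient |
|---|---|---|---|---|
| Single agent, known $T$ [6] | none | prediction | $\varepsilon$ | $1$ |
| Joint regret, $b$ bits, $\mathbb R^d$ [8] | $1$ | prediction | $O(1)$ | $O(\sqrt{D(1+dD/b)})$ |
| DECO-EF [1] | $\lceil ct\rceil$ | prediction | $O(\sqrt{NT})$ | $\sqrt2$ |
| Lower bound on rings (this paper) | $1$ | prediction | $\varepsilon$ | $\Omega(\sqrt D)$ |
| OUTBET | $1$ | displaced | $\varepsilon$ | $1$ |

## III. Setup

There are $N\ge2$ agents on a known connected undirected graph of diameter $D$. Each round has three steps.

1. Agent $n$ chooses a prediction $x_{n,t}$ and a query $y_{n,t}$.
2. Having seen everything so far, the adversary chooses convex $1$-Lipschitz losses $\ell_{n,t}$ and subgradients $g_{n,t}\in\partial\ell_{n,t}(y_{n,t})$. Agent $n$ receives $\ell_{n,t}(y_{n,t})$ and $g_{n,t}$.
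3. Neighbors exchange messages once.

Algorithms may be randomized, with integrable predictions. Against a deterministic algorithm, this adversary is equivalent to a fixed loss sequence.

**Definition 1 (Query displacement).** An algorithm is *$\delta$-local* if $\|y_{n,t}-x_{n,t}\|\le\delta\|x_{n,t}\|$ always holds.

**Definition 2 (Compressor [1]).** A compressor with parameter $\alpha\in[0,1)$ is a random map $\mathcal C$ on $\mathcal H$ satisfying $\mathbf E\|\mathcal C(v)-v\|^2\le\alpha\|v\|^2$. Each call uses fresh randomness, and its output is called a *payload*.

The lower bounds need two large groups of agents that are far apart.

**Definition 3 (Separated graph).** For an integer $L\ge1$, the graph is *$L$-separated* if its vertices split into halves $\mathcal V_1,\mathcal V_2$ of size $N/2$, and each $\mathcal V_i$ contains a set $\mathcal A_i$ of at least $N/4$ vertices at distance at least $L$ from the other half.

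Rings, paths and complete graphs of even order are $L$-separated with $L\ge D/8$. So are two-dimensional toroidal grids whose longer side is even. Throughout, $c,C,C_0$ denote positive absolute constants.

## IV. Algorithm

### A. High-Level Idea

The agents share a direction $z_t$ and a base magnitude, both computed from old information. Each agent corrects this magnitude by a linear function of its own recent feedback. The average correction is then the same linear function of the whole network's recent feedback, although no agent knows that quantity. The corrections make the agents disagree, and the outward query controls the cost of this disagreement.

### B. Betting Potential and Predictions

The inputs are an endowment $\varepsilon>0$, a displacement $\delta\in(0,1]$, and a damping level $\lambda\ge1$. Put $B=2D$, $\bar\eta=\delta/(200B)$, and

$$F_t(x)=\varepsilon\int_0^{\bar\eta}\frac{e^{\eta x-t\phi(\eta)}}{\eta\log^2(e\bar\eta/\eta)}\,d\eta,\qquad \phi(\eta)=\frac{\eta^2}{2}(1+40B\eta).$$

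The mixing density has total mass one, so $F_t(0)\le\varepsilon$. We write $F_t^*$ for the Fenchel conjugate.

Rounds are grouped into blocks of length $B$. The *coin* of Agent $n$ is $c_{n,t}=-\langle g_{n,t},z_t\rangle$. Let $s_{n,k}$ be its sum over Block $k$, with $s_{n,0}=0$. Let $s_k$ be the network average of $s_{n,k}$, and let $S_k=s_1+\dots+s_k$, with $S_{-1}=S_0=0$.

For $r>0$, define recursively

$$\Psi_k(r)=F_{kB}^*(r)+\sum_{j<k}\theta_j\big(3r-2\sqrt{a_jr}\big),\qquad\theta_j=B\min\{1,\sqrt{\lambda/j}\},\tag{2}$$

$$\Psi_k'(a_k)=S_{k-2},\qquad b_k=1/\Psi_k''(a_k),\qquad\xi_k=Bb_k/a_k.\tag{3}$$

The map $\Psi_k'$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, so $a_k$ is well defined.

> **Algorithm 1.** OUTBET: Round $t$ of Block $k$ at Agent $n$
>
> 1. Let $p_{n,t}$ be the sum of the agent's earlier coins in Block $k$.
> 2. Set $r_{n,t}=a_k+b_ks_{n,k-1}+(1+18\xi_k)\,b_k\,p_{n,t}$.
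> 3. Predict $x_{n,t}=r_{n,t}z_t$ and query $y_t=(1+3\xi_k)a_kz_t$.
> 4. Receive $g_{n,t}$ and record $c_{n,t}$.
> 5. Perform one step of each protocol in Section IV-C.

### C. Communication

Both protocols use a fixed rooted spanning tree of depth at most $D$.

*Magnitude.* During Block $k+1$, the numbers $s_{n,k}$ are summed toward the root in $D$ exchanges, and $s_k$ is relayed back in $D$ more. Hence every agent can evaluate (3) when it is needed.

*Direction.* Let $q\ge1$ be the least integer with $\alpha^{q/2}\le1/(3D+3)$. Group the rounds into epochs of length

$$\tau=(D+1)(q+1)\le CD\log(eD)/(1-\alpha).$$

Agent $n$ keeps a residual $\rho_n$, initially zero. Let $v_n$ be the sum of its negative subgradients in Epoch $j$. During Epoch $j+1$, the levels of the tree act in turn, deepest first. Agent $n$ forms

$$w_n=v_n+\rho_n+\sum_{m\text{ child of }n}o_m$$

and sends $q$ payloads. Each compresses the difference between $w_n$ and the sum of the preceding ones. The sum of all $q$ payloads is $o_n$, and the new residual is $w_n-o_n$. The root's payloads are relayed unchanged down the tree.

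This takes at most $(D+1)q+D\le\tau$ exchanges. For $t$ in Epoch $j$, let $\widehat G_t$ be $1/N$ times the sum of the root's outputs for Epochs $1,\dots,j-2$. Every agent sets $z_t$ to the projection of $\widehat G_t/\sqrt{\tau t}$ onto the unit ball.

In each round, an agent broadcasts at most one payload and one real number.

## V. Main Results

The first theorem holds on every connected graph.

**Theorem 1 (Network regret of OUTBET).** OUTBET is $\delta$-local, and $R_T^{\rm net}(0)\le\varepsilon$ surely for every $T$. For every $T\ge1$ and $u\in\mathcal H$,

$$\mathbf E R_T^{\rm net}(u)\le\varepsilon+\|u\|\sqrt{2T\Lambda}+C\|u\|\Big(\frac{D\Lambda}{\delta}+\sqrt{\tau T}+\frac{\lambda+\kappa}{\sqrt\lambda}\sqrt{DT}\Big),$$

where

$$\Lambda=\log\Big(e+\frac{\|u\|(\sqrt T+D/\delta)\log^2(eT)}{\varepsilon}\Big),\qquad\kappa=\log\big(e+\min\{D\Lambda,\ \delta^2T/D\}\big).$$

To state optimality, fix $T$, $\varepsilon$ and a comparator range $U$. Let $\mathcal R_\delta^*$ be the infimum of the numbers $\mathcal R$ for which some $\delta$-local algorithm, with unrestricted messages, guarantees

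$$\mathbf E R_T^{\rm net}(u)\le\varepsilon+\mathcal R\|u\|\quad\text{for every adversary and all }\|u\|\le U.\tag{4}$$

**Theorem 2 (Minimax regret for every displacement).** Let $\delta\in[0,1]$, $U\ge\varepsilon$, and $\Lambda_0=\log(U\sqrt T/\varepsilon)\ge C_0$. With $1/0=\infty$, put

$$\mathcal M(d)=\min\Big\{T,\ \sqrt{dT\Lambda_0},\ \sqrt{T\Lambda_0}+\sqrt{dT\log\Lambda_0}+\frac{d\Lambda_0}{\delta}\Big\}.$$

Then $\mathcal R_\delta^*\le C\mathcal M(D)$ on every connected graph, and $\mathcal R_\delta^*\ge c\,\mathcal M(L)$ on every $L$-separated graph.

The two bounds match on the graphs listed after Definition 3. On these graphs, displacement starts to help at $\delta\asymp\sqrt{D\Lambda_0/T}$. Its full benefit is reached by $\delta\asymp D\sqrt{\Lambda_0/T}$, which vanishes as $T$ grows.

The upper bound in Theorem 2 chooses the inputs of OUTBET from $T$ and $\Lambda_0$. The following choice uses neither.

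**Corollary 1 (Parameter-free bound).** With $\lambda=\log(eD)$, for all $T$ and $u$,

$$\mathbf E R_T^{\rm net}(u)\le\varepsilon+C\|u\|\Big(\sqrt{T\Lambda}+\sqrt{\frac{DT\log(eD)}{1-\alpha}}+\frac{D\Lambda}{\delta}\Big).$$

**Corollary 2 (Leading constant).** Fix the graph, the compressor, $\varepsilon$ and $u\ne0$. Let $\Gamma_T$ be an algorithm's worst-case value of $\mathbf E R_T^{\rm net}(u)/(\|u\|\sqrt{T\log T})$.

- For OUTBET with any fixed $\delta>0$ and $\lambda$, we have $\Gamma_T\to1$.
- Every algorithm that guarantees $\mathbf E R_T^{\rm net}(0)\le\varepsilon$ has $\liminf\Gamma_T\ge1$.
- If such an algorithm is $0$-local and the graph is $L$-separated, then $\liminf\Gamma_T\ge c\sqrt L$.

## VI. Analysis

This section explains the arguments. Complete proofs are in Appendices A and B.

### A. Regret Decomposition

Let $\bar g_t$, $c_t$ and $\bar r_t$ be the network averages of $g_{n,t}$, $c_{n,t}$ and $r_{n,t}$. For $T=KB$ and $u=\|u\|\mathbf e$ with $\|\mathbf e\|=1$, we prove

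$$R_T^{\rm net}(u)\le\sum_tc_t(\|u\|-\bar r_t)+\|u\|\sum_t\langle\bar g_t,z_t-\mathbf e\rangle+12B\sum_{k=1}^K\xi_k\min\{\|u\|,a_k\}.\tag{5}$$

The three terms account for magnitude, direction and disagreement. Unlike the disagreement term in [1], the last term vanishes at $u=0$. This is the effect of the outward query. Compression affects only the bound on the second term, which contains no $\Lambda$.

### B. Betting Without Delay

The average $\bar r_t$ is, to first order, the bet of a centralized learner with no delay. The factor $1+18\xi_k$ pays for the Taylor remainder. As a result, the first term of (5) is at most $\varepsilon+\Psi_{K+1}(\|u\|)$.

### C. Controlling Disagreement

Disagreement is expensive when $a_k$ stays near $\|u\|$ for a long time. The square-root terms in (2) then add curvature, so the relative spread $\xi_k$ decays harmonically. Balancing the resulting logarithm against the cost of these terms gives $\sqrt{DT\log\Lambda_0}$.

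### D. Lower Bounds

The adversary can add to each loss a convex penalty that vanishes at the query and at one chosen comparator. No agent observes this penalty, but it charges the network for disagreement.

With the comparator at the origin, such penalties prevent the network from profiting from a relative spread much larger than $\delta$. This yields $\min\{L\Lambda_0/\delta,\sqrt{LT\Lambda_0}\}$.

With two opposite comparators, they give a disagreement budget at each scale of prediction. An adversary can draw on the same budget at about $\log\Lambda_0$ different time scales, which yields $\sqrt{LT\log\Lambda_0}$.

## VII. Conclusion

For comparator-adaptive network regret, the query location decides whether the diameter multiplies $\Lambda$ or $\log\Lambda$. We determined the whole trade-off and showed that any fixed displacement recovers the single-agent leading constant under compression.

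Three questions remain. Our horizon-free choice of inputs has $\log D$ where Theorem 2 has $\log\Lambda_0$. We do not claim that the dependence on $\alpha$ is optimal. Finally, the hidden penalties depend on the current round's choices, so randomized algorithms may do better against oblivious adversaries.

## Appendix A: Proof Details for the Upper Bounds

### Loss comparison and direction learning

**Lemma 1 (Outward comparison).** Let $\ell$ be convex and $1$-Lipschitz, $g\in\partial\ell(y)$, and $x=py$ with $p\in[0,1]$. Then

$$\ell(x)-\ell(u)\le\langle g,x-u\rangle+2(1-p)\min\{\|u\|,\|y\|\}.$$

*Proof.* First,

$$\ell(x)-\ell(u)\le\langle g,y-u\rangle+\|x-y\|\le\langle g,x-u\rangle+2(1-p)\|y\|.$$

Second,

$$\ell(x)\le\ell(py+(1-p)u)+(1-p)\|u\|\le\ell(u)+p\langle g,y-u\rangle+(1-p)\|u\|,$$

and $p\langle g,y-u\rangle=\langle g,x-u\rangle+(1-p)\langle g,u\rangle$. ∎

**Lemma 2 (Direction regret).** For every unit vector $\mathbf e$, we have $\mathbf E\sum_{t\le T}\langle\bar g_t,z_t-\mathbf e\rangle\le7\sqrt{\tau T}$.

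*Proof.* By induction up the tree, $o_n$ is the sum of $v_m+\rho_m^{\rm old}-\rho_m^{\rm new}$ over the subtree of $n$. Hence $\|w_n\|$ is at most the sum of $\tau+\|\rho_m^{\rm old}\|+\|\rho_m^{\rm new}\|$ over that subtree. Each agent belongs to at most $D+1$ subtrees, and $\mathbf E\|\rho_n^{\rm new}\|\le\alpha^{q/2}\mathbf E\|w_n\|$.

Let $E_j$ be the value of $\sum_n\mathbf E\|\rho_n\|$ after Epoch $j$ is processed. It is finite by induction, and

$$E_j\le\tfrac13(N\tau+E_{j-1}+E_j).$$

Thus $E_j\le N\tau$. The residuals telescope across epochs, and at most $2\tau$ rounds are unprocessed. Therefore $G_t=-\sum_{s\le t}\bar g_s$ satisfies $\mathbf E\|\widehat G_t-G_t\|\le3\tau$.

The projection $z_t^+$ of $G_t/\sqrt{\tau t}$ minimizes $-\langle G_t,z\rangle+\sqrt{\tau t}\,\|z\|^2/2$ on the unit ball. The be-the-leader inequality gives $\sum_t\langle\bar g_t,z_t^+-\mathbf e\rangle\le\sqrt{\tau T}/2$. Since projection is nonexpansive, $\sum_t\mathbf E\|z_t-z_t^+\|\le\sum_t3\sqrt{\tau/t}\le6\sqrt{\tau T}$. ∎

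### Potential estimates

The derivative $F_t'$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Let $X_t=(F_t^*)'$ be its inverse, and put

$$\nu_t(r)=F_t''(X_t(r)),\qquad\Lambda_t(r)=\log\Big(e+\frac{2r(\bar\eta^{-1}+\sqrt t)\log^2(2e\sqrt t)}{\varepsilon}\Big).$$

**Lemma 3 (Mixture potential).** For all $t\ge1$ and $r>0$:

- (a) $\nu_t(r)\le\bar\eta r$ and $1\le r\nu_t'(r)/\nu_t(r)\le2$.
- (b) $0\le X_{t+B}(r)-X_t(r)\le B\bar\eta$ and $\nu_{t+B}(r)\le e^{1/200}\nu_t(r)$.
- (c) $F_{t+B}^*(r)-F_t^*(r)\ge\frac B2\nu_t(r)\big(1+39B\nu_t(r)/r\big)$.
- (d) $X_t(r)\le\sqrt{2t\Lambda_t(r)}+\sqrt t+3\Lambda_t(r)/\bar\eta$.
- (e) $\nu_t(r)/r\le5\sqrt{\Lambda_t(r)/t}$.

*Proof.* Write $x=X_t(r)$, $l=\Lambda_t(r)\ge1$ and $\zeta(\eta)=\log(e\bar\eta/\eta)\ge1$. Let $\eta$ have density $f\propto e^{\eta x-t\phi(\eta)}\zeta(\eta)^{-2}$ on $(0,\bar\eta]$. Then $m:=\mathbf E\eta=\nu_t(r)/r$ and $\mathbf E\eta^2=F_t'''(x)/r$. Note that $\phi(\eta)\le0.6\eta^2$ on this interval.

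(a) Clearly $m\le\bar\eta$, and $r\nu_t'/\nu_t=\mathbf E\eta^2/m^2\ge1$. The derivative of $\log\zeta^{-2}$ is $2/(\eta\zeta)$, which is nonincreasing. Thus $f$ is log-concave, and so is its survival function. This gives $\Pr(\eta>a+b)\le\Pr(\eta>a)\Pr(\eta>b)$ for $a,b\ge0$. Integrating over $a$ and $b$ yields $\mathbf E\eta^2\le2m^2$.

(b) Since $0\le\phi(\eta)\le\bar\eta\eta$, we have $F_{t+B}'(x)\le r\le F_{t+B}'(x+B\bar\eta)$. Consequently $\nu_{t+B}(r)\le F_t''(x+B\bar\eta)\le e^{B\bar\eta^2}\nu_t(r)$.

(c) The left side is at least $F_t(x)-F_{t+B}(x)$. Also,

$$1-e^{-B\phi}\ge B\phi(1-B\phi/2)\ge\tfrac12B\eta^2(1+39B\eta).$$

Integrate and use $\mathbf E\eta^2\ge m^2$.

(d) Put $h=\frac12\min\{\bar\eta,t^{-1/2}\}$ and $\eta_*=\min\{\bar\eta,\sqrt{2l/t}\}\ge2h$. For $\eta\in[\eta_*-h,\eta_*]$,

$$t\phi(\eta)/\eta\le\sqrt{tl/2}+40Bl\le\sqrt{tl/2}+l/\bar\eta.$$

If $\eta_*=\bar\eta$, then $l/\eta\le2l/\bar\eta$. Otherwise $l/\eta\le l/\eta_*+2lh/\eta_*^2\le\sqrt{tl/2}+\sqrt t$. Hence the right side $x'$ of (d) satisfies $\eta x'-t\phi(\eta)\ge l$ on this interval. There we also have $\zeta\le\log(2e\sqrt t)$, so $F_t'(x')\ge\varepsilon he^l/\log^2(2e\sqrt t)\ge r$.

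(e) We have $\int(\eta f)'\,d\eta\ge0$ and $(\eta f)'=f\cdot(1+\eta x-t\eta\phi'+2/\zeta)$. Since $\eta\phi'\ge\eta^2$, it follows that $tm^2\le xm+3$. By (d) and $m\le\bar\eta$, we get $tm^2\le3m\sqrt{tl}+6l$. This implies $m\le5\sqrt{l/t}$. ∎

### Wealth and disagreement

Put $M_k=\sum_{j<k}\theta_j\sqrt{a_j}$ and $V_k=1/\Psi_k''$. Then

$$\frac1{V_k(r)}=\frac1{\nu_{kB}(r)}+\frac{M_k}{2r^{3/2}}.\tag{6}$$

The ratio $rV_k'/V_k$ is a weighted average of $r\nu_{kB}'/\nu_{kB}$ and $3/2$. Lemma 3(a),(b) therefore give

$$V_k(r)\le\nu_{kB}(r)\le\bar\eta r,\qquad1\le rV_k'/V_k\le2,\qquad V_{k+1}\le e^{1/200}V_k.\tag{7}$$

In particular, $\xi_k\le\delta/200$.

**Lemma 4 (Magnitude regret).** For every $K\ge1$ and $U\ge0$, with $\Psi_{K+1}(0)=0$,

$$\sum_{t\le KB}c_t(U-\bar r_t)\le\varepsilon+\Psi_{K+1}(U).$$

*Proof.* Let $\Phi_k=\Psi_k^*$, so that $a_k=\Phi_k'(S_{k-2})$ and $b_k=\Phi_k''(S_{k-2})$.

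*Step 1: local estimates.* Put $\mu=\Phi_k''/\Phi_k'$. By (7),

$$\mu\le\bar\eta,\qquad(\log\Phi_k'')'\in[\mu,2\mu],\qquad(\log\mu)'\in[0,\mu].$$

Consider the window $|x-S_{k-2}|\le5B$. On it, $\Phi_k'$ and $\mu$ are within a factor $e^{1/40}$ of $a_k$ and $\xi_k/B$, respectively. Consequently,

$$e^{-11\xi_k}b_k\le\Phi_k''\le e^{11\xi_k}b_k,\qquad0\le\Phi_k'''\le3\xi_kb_k/B.\tag{8}$$

*Step 2: change of regularizer.* Let $I_k$ be the image of the window under $\Phi_k'$. For $r\in I_k$,

$$(\Psi_{k+1}-\Psi_k)'(r)=(X_{(k+1)B}-X_{kB})(r)+\theta_k\big(3-\sqrt{a_k/r}\big)\in[0,3B].$$

Thus $\Psi_{k+1}'(I_k)$ contains $[S_{k-2}-2B,\,S_{k-2}+2B]$. It follows that both $a_{k+1}$ and $r'=\Phi_{k+1}'(S_k)$ lie in $I_k$. For the first point, (7) and Step 1 give

$$\xi_{k+1}b_{k+1}=BV_{k+1}(a_{k+1})^2/a_{k+1}\le2\xi_kb_k.\tag{9}$$

For the second point, $3r'\ge2\sqrt{a_kr'}$. Fenchel's inequality, Lemma 3(c), $\nu_{kB}\ge V_k$ and Step 1 give

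$$\Phi_k(S_k)-\Phi_{k+1}(S_k)\ge(\Psi_{k+1}-\Psi_k)(r')\ge\tfrac B2b_k(1-11\xi_k)(1+38\xi_k)\ge\tfrac B2\tilde b_k,\tag{10}$$

where $\tilde b_k=(1+18\xi_k)b_k$.

*Step 3: telescoping.* By (8), $|\Phi_k'(S_{k-2}+s)-a_k-b_ks|\le\frac32\xi_kb_ks^2/B$ for $|s|\le2B$. Integrating from $s_{k-1}$ to $s_{k-1}+s_k$ yields

$$\Phi_k(S_k)-\Phi_k(S_{k-1})\le a_ks_k+b_ks_{k-1}s_k+\tfrac12b_ks_k^2+3\xi_kb_k(s_{k-1}^2+s_k^2).$$

Subtract (10), sum over $k$, and use (9) to move each $s_{k-1}^2$ term to the preceding block:

$$\Phi_{K+1}(S_K)-\Phi_1(0)\le\sum_{k=1}^K\Big(a_ks_k+b_ks_{k-1}s_k+\tfrac12\tilde b_k(s_k^2-B)\Big).$$

Let $p_t$ be the network average of $p_{n,t}$. Within Block $k$,

$$\sum_tc_tp_t=\tfrac12\Big(s_k^2-\sum_tc_t^2\Big)\ge\tfrac12(s_k^2-B).$$

Hence the sum over $k$ is at most $\sum_{t\le KB}c_t\bar r_t$. Finally, $\Phi_1(0)=F_B(0)\le\varepsilon$ and $\Phi_{K+1}(S_K)\ge US_K-\Psi_{K+1}(U)$. The case $U=0$ follows because $\Psi_{K+1}(0+)=0$. ∎

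**Lemma 5 (Total disagreement).** Let $K\ge\lambda$ and $U>0$. Put $\Lambda'=\Lambda_{(K+1)B}(U)$ and $A=\max\{1,\min\{5\sqrt{B\Lambda'},\delta\sqrt K\}\}$. Then

$$12B\sum_{k=1}^K\xi_k\min\{U,a_k\}-2M_{K+1}\sqrt U\le36\,UB\sqrt{K/\lambda}\,\log(6A).$$

*Proof.* Write $d_k=B\xi_k\min\{U,a_k\}$. We bound $d_k$ in two ways.

Since $\theta_k\ge B/\sqrt k$, Lemma 3(e) gives $B\xi_k\le5\theta_k\sqrt{B\Lambda_{kB}(a_k)}$. Also $B\xi_k\le\theta_k\delta\sqrt K$. Using $\Lambda_{kB}(a_k)\le\Lambda'\max\{1,a_k/U\}$, we obtain

$$d_k\le A\theta_k\sqrt{Ua_k}=A\sqrt U\,(M_{k+1}-M_k).$$

Next, (6) gives $\xi_kM_k\le2B\sqrt{a_k}$, and hence $\xi_kM_{k+1}\le3B\sqrt{a_k}$. With $G=B\sqrt{K/\lambda}\ge B^2/\theta_k$, this yields

$$d_k\le3GU\,(M_{k+1}-M_k)/M_{k+1}.$$

The left side of the lemma is therefore at most

$$\int_0^{M_{K+1}}\Big(12\min\{A\sqrt U,\ 3GU/z\}-2\sqrt U\Big)\,dz.$$

This integral is largest when its upper limit is $18G\sqrt U$, where it equals $36GU\log(6A)$. ∎

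### Assembly

*Proof of Theorem 1.* We have $|r_{n,t}-a_k|\le3\xi_ka_k$. Thus $x_{n,t}=py_t$ with $0\le1-p\le6\xi_k/(1+3\xi_k)$. The relative displacement is at most $6\xi_k/(1-3\xi_k)\le\delta$.

Complete the last block with zero losses, and put $K=\lceil T/B\rceil$. All agents query the same point, so $\bar g_t\in\partial\bar\ell_t(y_t)$. Applying Lemma 1 to $\bar\ell_t$ and averaging over the agents gives (5). Lemma 4 then gives $R_T^{\rm net}(0)\le\varepsilon$.

Let $U=\|u\|>0$. If $T<B\lambda$, Lipschitzness gives $R_T^{\rm net}(u)\le\varepsilon+UT\le\varepsilon+U\sqrt{B\lambda T}$, which suffices.

Otherwise $t'=(K+1)B\le T+2B\le3T$ and $\Lambda'\le\Lambda+C$. Since $F_{t'}\ge0$ and $\sum_{k\le K}\theta_k\le2B\sqrt{\lambda K}$,

$$\Psi_{K+1}(U)\le UX_{t'}(U)+6UB\sqrt{\lambda K}-2M_{K+1}\sqrt U.$$

Lemma 3(d) gives $X_{t'}(U)\le\sqrt{2T\Lambda}+C(\sqrt T+D\Lambda/\delta)$. Substitute Lemmas 2, 4 and 5 into (5), and use $\log(6A)\le C\kappa$. ∎

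*Proof of Corollary 1.* Use the bound on $\tau$, together with $\kappa\le C\log(eD)+\sqrt{\Lambda/D}$. ∎

*Proof of the upper bound in Theorem 2.* We attain each of the three terms of $\mathcal M(D)$, using the identity compressor. Predicting zero gives $\mathcal R_\delta^*\le T$.

For the second term, we may assume $T\ge B$. Let every agent predict and query $r_kz_t$ in Block $k$, so that (5) holds without its last term. Take $Br_k$ from two Krichevsky–Trofimov bettors with endowment $\varepsilon/2$, run on the coins $s_k/B$ of the odd and even blocks. Over at most $K$ coins in $[-1,1]$, such a bettor with endowment $\varepsilon'$ has regret at most

$$\varepsilon'+|v|\sqrt{K\log(1+24K^2v^2/\varepsilon'^2)}$$

against any $v\in\mathbb R$ [5, Corollary 5]. Taking $v=B\|u\|$ and adding Lemma 2 gives $\mathcal R_\delta^*\le C\sqrt{DT\Lambda_0}$. Here we used $\log T\le2\Lambda_0$.

For the third term, let $\delta>0$ and $\delta'=\min\{\delta,\Lambda_0\sqrt{D/T}\}$. Then $D\Lambda_0/\delta'\le D\Lambda_0/\delta+\sqrt{DT}$. If $D/\delta'\ge T$, the bound $T$ suffices. Otherwise run OUTBET with displacement $\delta'$ and $\lambda=\log\Lambda_0$. For $\|u\|\le U$ we have $\Lambda\le C\Lambda_0$ and $\kappa\le3\log\Lambda_0$, so Theorem 1 gives the claim. ∎

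## Appendix B: Proof Details for the Lower Bounds

Fix an algorithm satisfying (4) and a unit vector $\mathbf e$. The guarantee also holds before time $T$, since the adversary may finish with zero losses. Put

$$\chi(x)=\langle x,\mathbf e\rangle,\qquad\Delta_t=\frac1{N^2}\sum_{n,m}|\chi(x_{n,t})-\chi(x_{m,t})|.$$

We write $[a,b]$ for the interval between $a$ and $b$, in either order. For losses that vanish at the origin, define the *wealth* $W=\varepsilon-\mathbf E R^{\rm net}(0)$. Then (4) implies

$$W\ge0,\qquad-\mathbf E\sum_t\bar\ell_t(r\mathbf e)\le W+r\mathcal R\quad(0\le r\le U).\tag{11}$$

To *put $f$ on $\mathcal A_i$* means to add $(N/|\mathcal A_i|)f$ to every local loss in $\mathcal A_i$. This adds $f$ to the network loss, and the scaling factor is at most $4$.

In this appendix, blocks have length $L$. Within a block, the predictions in $\mathcal V_i$ are unaffected by what is put on $\mathcal A_{3-i}$ during that block.

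We also use the following observation. Adding to $\ell_{m,t}$ a nonnegative convex function that vanishes at $y_{m,t}$ allows the adversary to return the same feedback. The run is then unchanged, and we call such a term *hidden*.

### Bounds at a single comparator

Let $J=\lfloor\Lambda_0/6\rfloor$ and $\beta=3e^{-\Lambda_0/2}$, so that $3\varepsilon e^{3J}\le\beta U\sqrt T$.

**Lemma 6 (Three adversaries).** Suppose only that (4) holds at $0$ and at $U\mathbf e$. Then $\mathcal R+\beta\sqrt T$ is at least:

- (i) $\sqrt{JT}/4$, on any graph, if $T\ge J$;
- (ii) $\min\{T,JL\}/16$, on an $L$-separated graph;
- (iii) $\frac1{128}\min\{JL/(32\delta),\sqrt{JLT}\}$, on an $L$-separated graph, if $T\ge JL$ and $\delta\le1/32$.

*Proof.* By the Paley–Zygmund inequality and symmetry, a sum of $s^2$ fair signs is at least $s/2$ with probability at least $3/32>e^{-3}$. Taking $J$ independent groups gives the following fact.

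(∗) If $f\ge0$ on $\{\pm1\}^{Js^2}$ has mean at most $3\varepsilon$, then some $\sigma$ has $\sum_k\sigma_k\ge Js/2$ and $f(\sigma)\le\beta U\sqrt T$.

(i) Let $s=\lfloor\sqrt{T/J}\rfloor$, and give every agent the loss $-\sigma_t\chi$ for $Js^2$ rounds. The wealth $W(\sigma)$ is nonnegative and has mean $\varepsilon$. Apply (∗) and (11).

(ii) Give every agent the loss $-\chi/16$ for $\min\{T,JL\}$ rounds. Let $W_k$ be the wealth after Block $k$. If the adversary also put $\|x\|/8$ on $\mathcal A_{3-i}$ during Block $k$, the network loss would be at least $\|x\|/16$, and the predictions in $\mathcal V_i$ would not change. Since wealth is nonnegative,

$$\frac1{16N}\,\mathbf E\sum_{t\in\text{Block }k}\ \sum_{n\in\mathcal V_i}\|x_{n,t}\|\le W_{k-1},\qquad i=1,2.$$

Hence $W_k\le3W_{k-1}$, and the final wealth is at most $3^J\varepsilon$. Apply (11).

(iii) Let $s=\lfloor\min\{1/(32\delta),\sqrt{T/(JL)}\}\rfloor\ge1$. In Block $k\le Js^2$, give every agent the loss $\delta\|x\|/2$, and put $-\sigma_k\chi/16$ on $\mathcal A_1$.

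Let $\bar\chi_t$ and $\chi_t'$ be the averages of $\chi(x_{n,t})$ over all agents and over $\mathcal V_2$, respectively. For fixed $\sigma$, with $k(t)$ the block of Round $t$, define

$$G=\tfrac1{16}\mathbf E\sum_t\sigma_{k(t)}\bar\chi_t,\qquad Y=\tfrac1{16}\mathbf E\sum_t\sigma_{k(t)}\chi_t',\qquad Q=\mathbf E\sum_t\Delta_t.$$

Since $\chi_t'$ does not depend on $\sigma_{k(t)}$, the mean of $Y$ over $\sigma$ is zero. Since $|\bar\chi_t-\chi_t'|\le\Delta_t$, we have $G\le Y+Q/16$.

Now add to $\ell_{m,t}$ the term

$$\tfrac12\Big(\operatorname{dist}\big(\chi(x),[0,\chi(x_{m,t})]\big)-\delta\|x_{m,t}\|\Big)_+.$$

It is hidden, it vanishes at the origin, and the losses remain $1$-Lipschitz. For real $a,b$,

$$\operatorname{dist}(a,[0,b])+\operatorname{dist}(b,[0,a])=|a-b|.$$

Hence the hidden terms and $\delta\|x\|/2$ together cost the network at least $\Delta_t/4$ in Round $t$. The guarantee at the origin gives $Q/4\le\varepsilon+G$. Combining the two inequalities,

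$$0\le\varepsilon+G\le\tfrac43(\varepsilon+Y).$$

Apply (∗) to $f=\varepsilon+G$, and return to the losses without hidden terms. For them, $W\le\varepsilon+G\le\beta U\sqrt T$, while

$$-\sum_t\bar\ell_t(U\mathbf e)\ge UL\big(Js/32-\delta Js^2/2\big)\ge ULJs/64.$$

Apply (11). ∎

### The iterated logarithm

The next adversary uses a reference scale $r>0$. Call $\mathcal V_i$ *heavy* in Round $t$ if $\frac1N\sum_{n\in\mathcal V_i}\|x_{n,t}\|>8r$. Call the round *light* if neither half is heavy. Let $Q_r$ be the expected sum of $\Delta_t$ over the light rounds so far.

In each block, the adversary follows one of eight rules.

- A *plain rule* picks signs $(\sigma_1,\sigma_2)$ and puts $-\sigma_i\chi/16$ on $\mathcal A_i$ for $i=1,2$.
- A *penalty rule* does the same with opposite signs and also picks a half $\mathcal V_i$. It puts $\|x\|/16$ on $\mathcal A_{3-i}$ in every round in which $\mathcal V_i$ is heavy.

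The sequence of rules and scales is fixed in advance. Local losses are $\frac12$-Lipschitz, and

$$\mathbf E\sum_t\bar\ell_t(x)=-S\chi(x)+\Pi\|x\|$$

for some numbers $S$ and $\Pi\ge0$. Thus (11) becomes

$$S-\Pi\le\mathcal R+W/r\qquad(0<r\le U).\tag{12}$$

**Lemma 7 (Disagreement budget).** If $64r\le U$, then $Q_r\le16W+1024\,r(\Pi+\mathcal R)$.

*Proof.* Consider two modified adversaries, one for each sign. They add to $\ell_{m,t}$ the hidden term

$$\tfrac12\operatorname{dist}\big(\chi(x),[\pm64r,\chi(y_{m,t})]\big),$$

which vanishes at the comparator $\pm64r\mathbf e$.

In a light round, at least half of the agents have $\|x_{m,t}\|\le32r$. Since $\delta\le1$, they have $|\chi(y_{m,t})|\le64r$. For such an agent, the two hidden terms sum to at least $\frac12|\chi(x)-\chi(y_{m,t})|$. The average of this function over the predictions is at least $\Delta_t/4$.

The two expected regrets therefore sum to at least $2(\varepsilon-W)-128r\Pi+Q_r/8$. By (4), they sum to at most $2\varepsilon+128r\mathcal R$. ∎

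**Lemma 8 (One block).** Let $h=L/8$, $w\ge h$, and $W\le rw$. Put

$$P=S-2\Pi-w\log(W+rw),\qquad\gamma=h^2/(256w).$$

If another block fits within the horizon, then some rule either increases $P$ by at least $\gamma$, or leaves $P$ unchanged and increases $Q_r$ by at least $r\gamma$.

*Proof.* Suppose that no rule increases $P$ by $\gamma$. Use the same random seeds under all rules. Under a plain rule, the predictions in $\mathcal V_i$ depend on the rule only through $\sigma_i$. Denote them by $x_{n,t}^\pm$. With sums over the rounds of the block, define

$$\mu_{i,t}^\pm=\frac1N\sum_{n\in\mathcal V_i}\chi(x_{n,t}^\pm),\qquad m_{i,t}^\pm=\frac1N\sum_{n\in\mathcal V_i}\|x_{n,t}^\pm\|,$$

$$X^\pm=\tfrac18\mathbf E\sum_t(\mu_{1,t}^\pm+\mu_{2,t}^\pm),\qquad H_i^\pm=\tfrac1{16}\mathbf E\sum_tm_{i,t}^\pm\,\mathbf 1\{m_{i,t}^\pm>8r\}.$$

Put $Z=W+rw\in[rw,2rw]$.

*Equal signs.* The plain rule $(\pm,\pm)$ changes $S$ by $\pm h$ and $W$ by $\pm X^\pm$. By assumption, $Z\pm X^\pm>Ze^{(\pm h-\gamma)/w}$. Adding these inequalities gives

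$$X^+-X^->2Z\big(e^{-\gamma/w}\cosh(h/w)-1\big)\ge rh^2/(2w).$$

*Penalty rules.* The rule that penalizes $\mathcal V_i$ with $\sigma_i=\pm$ leaves the predictions of that half unchanged. It lowers $W$ by at least $H_i^\pm$ and raises $\Pi$ by at most $H_i^\pm/(8r)$. It therefore raises $P$ by at least

$$wH_i^\pm/Z-H_i^\pm/(4r)\ge H_i^\pm/(4r).$$

Hence all four numbers $H_i^\pm$ are below $4r\gamma$.

*Opposite signs.* These two plain rules have zero network loss, so they leave $P$ unchanged. Let $Q'$ and $Q''$ be their increments of $Q_r$. We have

$$8(X^+-X^-)=\mathbf E\sum_t(\mu_{1,t}^+-\mu_{2,t}^-)+\mathbf E\sum_t(\mu_{2,t}^+-\mu_{1,t}^-).$$

Each sum refers to one of the two rules. Its summand is at most $\Delta_t$ in a light round. In any other round it is at most twice the larger of the two corresponding values $m_{i,t}^\pm$, and that value exceeds $8r$. Therefore

$$4rh^2/w\le Q'+Q''+32\sum_{i,\pm}H_i^\pm\le Q'+Q''+2rh^2/w.$$

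One of $Q',Q''$ is thus at least $rh^2/w\ge r\gamma$. ∎

**Lemma 9 (Iterated-logarithm bound).** On an $L$-separated graph with $T\ge JL$, we have $\mathcal R\ge c\sqrt{LT\log\Lambda_0}$.

*Proof.* For large $C_0$, Lemma 6(i),(ii) give $\mathcal R\ge\sqrt T$ and $\mathcal R\ge JL/32$. Put

$$K=\lfloor T/L\rfloor,\quad I=\lfloor\tfrac12\log_8\Lambda_0\rfloor,\quad w_i=8^{i-I}\mathcal R,\quad n_i=\lfloor8^{i-I}K/10\rfloor.$$

Since $8^I\le\sqrt{\Lambda_0}$ and $K\ge J$, for large $C_0$ we have $w_0\ge h$ and $n_i\ge8^{i-I}K/20$.

The adversary works in cycles. Each cycle has a fixed scale $r$ and starts with $W\le rw_0$. The first uses $r=\varepsilon/w_0$. A cycle consists of Phases $i=1,\dots,I$, and Phase $i$ applies Lemma 8 with $w=w_i$ for $n_i$ blocks. The cycle is *interrupted* as soon as a block of Phase $i$ ends with $W>rw_i$.

*Effect of a phase.* Phase $i$ starts with $W\le rw_i/8$, and $P$ never decreases during it. Hence $S-2\Pi$ grows by at least the gain in $P$ minus $w_i/8$. If the phase is interrupted, $S-2\Pi$ grows by at least $w_i\log(16/9)$.

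*Effect of an interruption.* Summing over its phases, a cycle interrupted in Phase $i$ raises $S-2\Pi$ by at least $w_i/2$. It uses at most $Kw_i/(8\mathcal R)$ blocks.

In its last block, $P$ does not decrease and $S-2\Pi$ grows by at most $h\le w_i$. Thus $W+rw_i$ grows by a factor of at most $e$, and so $W\le8rw_i$. We start the next cycle at scale $8^{i+1}r$. This raises $\log r$ by $(i+1)\log8\le w_i/w_0$.

*Some cycle is completed.* Let $\Omega$ be the sum of the values $w_i$ at the interruptions so far. Start a new cycle only if $\Omega\le4\mathcal R$. Then $\Omega\le5\mathcal R$ throughout, and at most $5K/8$ blocks are used. For large $C_0$, every scale satisfies

$$r\le\frac{\varepsilon}{w_0}e^{5\mathcal R/w_0}\le\frac{\varepsilon}{\sqrt T}\sqrt{\Lambda_0}\,e^{5\sqrt{\Lambda_0}}\le\frac U{64}.$$

After each interruption, (12) at the new scale gives $\Omega/2\le S-2\Pi\le\mathcal R+w_0\le2\mathcal R$. So a new cycle is always started. Since each interruption adds at least $w_1$ to $\Omega$, some cycle completes all $I$ phases.

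*The completed cycle.* Let $\mathcal P\ge0$ be the total gain in $P$ over its phases. At its end, $W\le r\mathcal R$, so (12) gives $S-\Pi\le2\mathcal R$. The cycle started with $S-2\Pi\ge0$, so it ends with $S-2\Pi\ge\mathcal P-\mathcal R/7$.

These two inequalities give $\mathcal P+\Pi\le3\mathcal R$. Lemma 7 then gives $Q_r\le Cr\mathcal R$. By Lemma 8,

$$C\mathcal R\ge\mathcal P+\frac{Q_r}{r}\ge\sum_{i=1}^I\frac{n_ih^2}{256w_i}\ge\frac{IKh^2}{5120\,\mathcal R}.$$

Since $Kh^2\ge LT/128$, the claim follows. ∎

### Assembly

*Proof of the lower bound in Theorem 2.* If $T<JL$, Lemma 6(ii) gives $\mathcal R\ge T/32$ for large $C_0$.

Otherwise, Lemma 6(i) gives $\mathcal R\ge c\sqrt{T\Lambda_0}$ and $\beta\sqrt T\le\mathcal R$. Lemma 6(iii) for $\delta\le1/32$, or Lemma 6(ii) for $\delta>1/32$, then gives

$$\mathcal R\ge c\min\{L\Lambda_0/\delta,\ \sqrt{LT\Lambda_0}\}.$$

Lemma 9 gives $\mathcal R\ge c\sqrt{LT\log\Lambda_0}$. Averaging the three bounds yields $\mathcal R\ge c\,\mathcal M(L)$. ∎

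*Proof of Corollary 2.* In Theorem 1, $\Lambda=(\frac12+o(1))\log T$ and $\kappa=O(\log\log T)$. Hence $\limsup\Gamma_T\le1$ for OUTBET.

For the converse, give every agent the loss $-\sigma_t\chi$ for $T$ rounds, with $\mathbf e=u/\|u\|$. For fixed $b\in(0,1)$, fair signs satisfy [20, Sec. VII.6]

$$\Pr\Big(\sum_t\sigma_t\ge b\sqrt{T\log T}\Big)=T^{-b^2/2+o(1)}.$$

The wealth is nonnegative with mean $\varepsilon$, so some sequence in this event has $W=o(\sqrt T)$. Its expected regret against $u$ is at least $(b-o(1))\|u\|\sqrt{T\log T}$. Letting $b\to1$ proves the first two claims. The third is Lemma 6(iii) with $\delta=0$ and $U=\|u\|$. ∎
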